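# Bernstein races from bias alone: sharp jackknife confidence sequences for symmetric statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A racing algorithm discards candidates by comparing confidence intervals for their scores. Loh and Nowozin built such intervals from the jackknife variance, assuming a Bernstein inequality for the statistic and a concentration inequality for the variance estimate. We replace both assumptions by one deterministic condition, a bound on the jackknife estimate of *bias*. We obtain an explicit empirical Bernstein inequality with the optimal leading constant, together with a version valid at all sample sizes simultaneously. When the bias bound decays like $n^{-\alpha}$ with $\alpha>1/2$, the remainder is negligible and of optimal order. At $\alpha=1/2$ it cannot be made negligible. The results cover entropy and fitted regression models, for which the general bound based on second differences is vacuous.

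**Keywords:** empirical Bernstein inequalities, jackknife, racing algorithms, confidence sequences

## 1 Introduction

When data are plentiful, the main cost of choosing among models is the cost of scoring them. Racing algorithms [15] reduce this cost by reading the data sequentially and dropping a candidate once its confidence interval falls below that of a rival. For scores that are averages, intervals that adapt to the observed variance shorten the race considerably [21]. Many scores are not averages, including the information gain used to grow decision trees [6].

Loh and Nowozin [14] proposed the jackknife variance for such scores. Their main theorem gives an empirical Bernstein interval once two tail bounds are available, one for the statistic and one for its jackknife variance. They establish these bounds separately for U-statistics and for discrete entropy.

The closest general result is due to Maurer and Pontil [18], building on Maurer [17]. It treats statistics whose first differences are $O(1/n)$ and whose mixed second differences are $O(1/n^2)$, a condition that excludes entropy. Classical consistency theorems for the jackknife likewise assume differentiability [23]. For U-statistics, there are also sharp non-empirical deviation bounds [19], [20] and asymptotic confidence sequences [4].

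In this paper, we show that smoothness need not be assumed. It suffices to bound the difference between the statistic and the *average* of its leave-one-out values. Some control of bias is needed anyway if the interval is to cover a population score, and this form of control already justifies the variance estimate. We prove finite-sample and time-uniform intervals, a studentized central limit theorem, and a matching lower bound. We also give a version that assumes only a bound on the ordinary bias of a plug-in estimator.

## 2 Preliminaries

Let $X_1,X_2,\dots$ be i.i.d. with unknown law $P$ on a measurable space $\mathcal X$. An arm of the race is a sequence of measurable symmetric functions $f_k:\mathcal X^k\to\mathbb R$. Its score after $n$ observations is $Z_n=f_n(X_1,\dots,X_n)$. Let $Z_{(i)}$ be $f_{n-1}$ evaluated without $X_i$, and let $\bar Z$ be the mean of these values. The jackknife variance is

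$$V_n^J=\frac{n-1}{n}\sum_{i=1}^n (Z_{(i)}-\bar Z)^2. \tag{1}$$

Three kinds of score will serve as illustrations.

*Example 1 (U-statistics).* For a symmetric kernel $h$ of order $k\le n$, let $U_n(h)$ be the average of $h(X_S)$ over the $k$-subsets $S$ of $\{1,\dots,n\}$.

*Example 2 (Entropy).* The data fall in $K$ classes, and $Z_n$ is the entropy of the empirical distribution. The population score is $\theta=H(P)$.

*Example 3 (Fitted models).* Let $X_i=(A_i,Y_i)$ with $A_i\in\mathbb R^d$, let $\mathcal W\subset\mathbb R^d$ be compact and convex, and put

$$Z_n=\min_{w\in\mathcal W}\frac1n\sum_{i=1}^n\rho(\langle w,A_i\rangle,Y_i),\qquad \theta=\min_{w\in\mathcal W}\mathbb E\,\rho(\langle w,A_1\rangle,Y_1).$$

We assume that all possible predictions lie in an interval on which every $\rho(\cdot,y)$ is $G$-Lipschitz, $\lambda$-strongly convex and $[0,B]$-valued. Bounded least squares and bounded logistic regression are included. Nothing is assumed about the covariance of $A_1$.

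A statistic has *$(a_1,a_2)$-weak interactions* if changing one argument changes it by at most $a_1/n$, and its mixed differences in any two arguments are at most $a_2/n^2$. For such statistics, the one-sided bound of [18] at level $\delta$ has radius

$$\sqrt{2v\log(2/\delta)}+\frac{(8a_1/3+5a_2)\log(2/\delta)}{n}, \tag{2}$$

where $v$ is a variance estimate requiring about $n^2$ evaluations.

In Examples 2 and 3, the radius (2) need not tend to zero. For entropy, put $n-2$ observations in one class and toggle the other two between that class and a second one. The mixed difference has magnitude $\sim(2\log2)/n$. For least squares with $\mathcal W=[-1,1]$ and covariates $1,1,0,\dots,0$, toggling the first two responses between $\pm1$ gives $4/n$. In both cases $a_2$ is at least of order $n$.

## 3 Results

We first state the main theorem and the lower bound, and then turn to applications. Proofs are in Section 4. Write $\operatorname{osc}(h)=\sup h-\inf h$.

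**Definition 1.** The *bias kernels* of $(f_k)$ are $h_1=f_1$ and

$$h_k(x_1,\dots,x_k)=f_k(x_1,\dots,x_k)-\frac1k\sum_{i=1}^k f_{k-1}(x_1,\dots,x_{i-1},x_{i+1},\dots,x_k),\quad k\ge2. \tag{3}$$

The usual jackknife estimate of bias at sample size $k$ is $-(k-1)h_k$.

**Assumption A (Bounded jackknife bias).** There are known finite numbers $\gamma_k$ with $\operatorname{osc}(h_k)\le\gamma_k$.

A jackknife bias of order $k^{-\alpha}$ thus corresponds to $\gamma_k$ of order $k^{-1-\alpha}$. For $u\ge1$, define

$$R_n(u)=\frac{7u}{n}\sum_{k\le n/(4u)}k\gamma_k+4\sum_{n/(4u)<k\le n}\gamma_k\sqrt{\frac{ku}{n-k+1}},\qquad W_n(u)=\sqrt{2uV_n^J}+R_n(u). \tag{4}$$

**Theorem 1.** *Suppose Assumption A holds, and let $0<\delta\le1/e$. For every $P$:*

*(a) For each $n\ge2$,*
$$Z_n\pm\Big\{\sqrt{2V_n^J\log(1/\delta)}+R_n\big(\log(1/\delta)\big)\Big\}$$
*is a $1-2\delta$ confidence interval for $\mathbb EZ_n$. Here Assumption A is needed only for $k\le n$.*

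*(b) Put $\ell_j=\log\big(2j(1+\log j)^2/\delta\big)$, and $u_n=\ell_j+\log\ell_j+2$ with $j=\lfloor\log_2n\rfloor$. Then*
$$\mathbb P\big(|Z_n-\mathbb EZ_n|\le W_n(u_n)\ \text{for all }n\ge2\big)\ge1-2\delta .$$

*(c) If $R_n(1)^2/\mathbb EV_n^J\to0$, then $(Z_n-\mathbb EZ_n)/\sqrt{V_n^J}$ converges in law to $N(0,1)$. In particular, this holds if $\gamma_k=o(k^{-3/2})$ and $\mathbb EV_n^J=\Omega(1/n)$.*

Part (b), applied with $\delta/(2M)$ to each of $M$ arms, makes all intervals of a race valid with probability $1-\delta$. No horizon has to be fixed.

*Remark 1.* Let $1\le u\le n/16$. If $\gamma_k\le\beta/(k-1)^2$ for $k\ge2$, then

$$R_n(u)\le\frac{7u}{n}\Big(\gamma_1+\beta\big(\log\tfrac nu+5\big)\Big). \tag{5}$$

If $\gamma_k=k^{-1-\alpha}$ with $\alpha>1/2$, the second term of $R_n(u)$ is at most a constant $C_\alpha$ times the first. Hence $R_n(u)$ has order $(u/n)^\alpha$ for $\alpha<1$, order $(u/n)\log(n/u)$ for $\alpha=1$, and order $u/n$ for $\alpha>1$.

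In all these cases the radius in (b) is $\sqrt{(2+o(1))V_n^J\log\log n}+o(n^{-1/2})$. The constant 2 cannot be lowered in (a) or (b), even for a sample mean, by the central limit theorem and the law of the iterated logarithm.

The remainder is also unavoidable, whatever form the interval takes.

**Theorem 2.** *For any nonnegative $(\gamma_k)$ there are statistics on $\mathcal X=\{0,1\}$ satisfying Assumption A with the following property. Let $u=\log(1/\delta)\ge1$. Consider any nonrandomized interval based on $X_1,\dots,X_n$ that covers $\mathbb EZ_n$ with probability at least $1-2\delta$ for every $P$. At the all-zero sample, where $V_n^J=0$, its length is at least*
$$\frac{u}{4n}\sum_{k\le n/(4u)}k\gamma_k .$$

So all three rates in Remark 1 are optimal jointly in $n$ and $\delta$. For $\alpha=1/2$ the lower bound has order $\sqrt{u/n}$, the order of a Hoeffding interval, and adaptation to the variance is impossible.

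For a U-statistic of order $r$ with kernel bounded by $B$, take $f_k=0$ for $k<r$. Only $h_r$ is then nonzero, and $R_n(u)=14Bru/n$ for $n\ge4ru$. The corresponding constant in [14] exceeds $2^{r+3}r^r$. We now treat the other two examples.

**Corollary 1.** *Set $(\gamma_1,\beta)=(0,K-1)$ in Example 2, and $(\gamma_1,\beta)=(B,G^2d/(2\lambda))$ in Example 3. Then Assumption A holds with $\gamma_k=\beta/(k-1)^2$ for $k\ge2$, so (5) applies. With probability at least $1-2\delta$,*
$$Z_n-W_n(u_n)\le\theta\le Z_n+W_n(u_n)+\frac{\beta}{n-1}\qquad\text{for all }n\ge2 .$$
*For a single $n$, one may replace $u_n$ by $\log(1/\delta)$.*

*Remark 2.* The entropy interval of [14] has leading constant $5/2$, and its radius has order at least $n^{-3/4}\log n$ even when $V_n^J=0$. At a single $n$, Corollary 1 improves these to $\sqrt2$ and $n^{-1}\log n$, and it covers the true entropy. Information gain is a signed sum of three entropies. It is handled by adding their $\gamma_k$ and allowing for bias on both sides.

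The next result shows that our hypothesis is weaker than that of [18] for symmetric statistics.

**Proposition 1.** *Let $f_n$ be symmetric with $(a_1,a_2)$-weak interactions. Define it on smaller samples by duplicating a random point:*
$$f_{k-1}(y_1,\dots,y_{k-1})=\frac1{k-1}\sum_{j=1}^{k-1} f_k(y_1,\dots,y_{k-1},y_j).$$
*Then Assumption A holds for $k\le n$, with $\gamma_1=a_1$ and $\gamma_k=a_2/k^2$ for $k\ge2$.*

*Remark 3.* Examples 2 and 3 show that the inclusion is strict. On the smaller class, Theorem 1 has $\log(1/\delta)$ in the leading term where (2) has $\log(2/\delta)$. On the other hand, (2) does not require symmetry, and its remainder lacks the logarithmic factor in (5). By Theorem 2, that factor is necessary under Assumption A.

Finally, the ordinary bias suffices if the jackknife is applied after bootstrap smoothing, in the spirit of [7]. Let $T$ be a bounded functional on the distributions on $\mathcal X$. Let $\widehat P_k$ be the empirical distribution of $k$ draws from $P$, assume $T(\widehat P_k)$ is measurable, and put $\mathcal B_kT(P)=\mathbb E\,T(\widehat P_k)$.

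**Corollary 2.** *Suppose $\sup_P|\mathcal B_kT(P)-T(P)|\le\beta_k$ for $k<n$. Let $s$ be the largest power of two not exceeding $n/2$. Let $Z_{(i)}$ be $\mathcal B_sT$ evaluated at the empirical distribution without $X_i$, and define $\bar Z$ and $V_n^J$ as in (1). Then, for $\delta\le1/e$,*
$$\bar Z\pm\big\{W_n(\log(1/\delta))+\beta_s+\beta_{n-1}\big\}$$
*is a $1-2\delta$ confidence interval for $T(P)$. Here $\gamma_1=\operatorname{osc}(T)$, $\gamma_k=2\beta_{k/2}$ for $k=2,4,8,\dots,s$, and $\gamma_k=0$ otherwise.*

If $\beta_k=o(k^{-1/2})$, this radius is $\sqrt{2V_n^J\log(1/\delta)}+o(n^{-1/2})$. No continuity or differentiability of $T$ is assumed.

## 4 Proofs

Averaging the leave-one-out values of a U-statistic returns the U-statistic. Induction in (3) therefore gives

$$Z_n=\sum_{k=1}^nU_n(h_k). \tag{6}$$

We bound the terms of high order deterministically, and treat those of low order together by a change of measure.

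Several ingredients come from earlier work. The link between the jackknife and reverse martingales is due to Sen [22]. Conditioning on the bad event and bounding relative entropy follows Csiszár [5] and Marton [16]. The first step of Lemma 3 adapts the finite de Finetti argument of Berta, Gavalakis and Kontoyiannis [2]. The variance bound in Lemma 1 is a form of the stability of bagging [24], and part (b) uses stitching as in [10].

### 4.1 Proof of Theorem 1

Adding constants to the $h_k$ changes neither $Z_n-\mathbb EZ_n$ nor $V_n^J$, so we assume $|h_k|\le\gamma_k/2$. Write $V_n^J[Y]$ for the jackknife variance of a statistic $Y$. Note that $\sqrt{V_n^J[\cdot]}$ is a seminorm.

**Lemma 1.** *Let $U=U_n(h)$, where $h$ has order $k<n$ and $|h|\le\gamma/2$. Let $\mathbb E^*$ average over a uniform $k$-subset $S$ and a uniform index $I\notin S$. For all $a\in\mathbb R^n$,*

$$\sum_ia_i(U-U_{(i)})=\mathbb E^*\Big[h(X_S)\Big(\sum_{i\in S}a_i-ka_I\Big)\Big]. \tag{7}$$

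*Moreover, $V_n^J[U]\le k\gamma^2/(4(n-k))$.*

*Proof.* Put $a_S=\sum_{i\in S}a_i$. Since $U_{(i)}=\mathbb E^*[h(X_S)\mid i\notin S]$, the left side of (7) equals $\frac n{n-k}\operatorname{Cov}^*(h(X_S),a_S)$. The identity follows from $a_S-k\bar a=\frac{n-k}n(a_S-k\,\mathbb E^*[a_I\mid S])$.

We also have $\operatorname{Var}^*(a_S)\le\frac{k(n-k)}{n(n-1)}\|a\|^2$. Taking $a_i=U-U_{(i)}$ and applying Cauchy–Schwarz gives $\|a\|^2\le\frac{nk\gamma^2}{4(n-k)(n-1)}$. ∎

Fix an integer $m\ge2$ and a number $L\ge1$, and put $\epsilon=L/m$. Let $\mathcal Q$ be the set of exchangeable laws $Q$ on $\mathcal X^m$ with relative entropy $D(Q\|P^m)\le L$.

**Lemma 2.** *Let $Y_n^1,\dots,Y_n^r$ be mean-zero U-statistics with bounded kernels of order at most $m$. If $\mathbb E_QY_m^j\le c_j$ for all $Q\in\mathcal Q$ and all $j$, then*
$$\mathbb P\Big(\exists n\ge m:\ \sum_j(Y_n^j)_+>\sum_jc_j\Big)\le e^{-L}.$$

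*Proof.* U-statistics are reverse martingales for the exchangeable filtration [13]. Hence $S_n=\sum_j(Y_n^j)_+$ is a reverse submartingale. Let $c>\sum_jc_j$ and $A=\{\sup_{n\ge m}S_n>c\}$, and suppose $\mathbb P(A)>e^{-L}$. Doob's inequality gives $\mathbb E[S_m\mid A]\ge c$.

For each $j$, put $A_j=A\cap\{Y_m^j>0\}$ and $p=\mathbb P(A_j\mid A)$, and let
$$Q=p\,\operatorname{Law}(X_1,\dots,X_m\mid A_j)+(1-p)P^m,$$
with $Q=P^m$ if $p=0$. The event $A_j$ is invariant under permutations of the first $m$ observations, so $Q$ is exchangeable. By convexity,
$$D(Q\|P^m)\le p\log\frac1{\mathbb P(A_j)}\le pL+p\log\frac1p\le pL+1-p\le L.$$
Thus $\mathbb E[(Y_m^j)_+\mid A]=\mathbb E_QY_m^j\le c_j$. Summing over $j$ gives a contradiction. Finally, let $c\downarrow\sum_jc_j$. ∎

We will use the variational inequality $\mathbb E_\mu Y\le D(\mu\|\nu)+\log\mathbb E_\nu e^Y$ and the following standard form of Bernstein's bound [3, Chapters 2 and 4]. Suppose that under $\nu$ the variable $Y\le c$ has mean zero and variance at most $v$. Then, for $0<t<3/c$,

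$$\log\mathbb E_\nu e^{tY}\le\frac{vt^2}{2(1-ct/3)},\qquad\text{and hence}\qquad \mathbb E_\mu Y\le\sqrt{2vD(\mu\|\nu)}+\frac c3D(\mu\|\nu). \tag{8}$$

For $Q\in\mathcal Q$, let $Q_k$ be the law of the first $k$ coordinates. Let $\mu_j$ be the conditional law of $X_j$ given $X_1,\dots,X_{j-1}$, and put $d_j=\mathbb E_QD(\mu_j\|P)$. Conditional laws exist because $Q$ has a density with respect to $P^m$.

By exchangeability, $\mu_j$ is the conditional mean of $\mu_{j+1}$, so convexity gives $d_j\le d_{j+1}$. The chain rule gives $\sum_{j\le m}d_j\le L$. Therefore

$$D(Q_k\|P^k)=\sum_{j\le k}d_j\le k\epsilon,\qquad d_j\le\frac L{m-j+1}. \tag{9}$$

For a kernel $h$, write $h^{(1)}(x)=\mathbb Eh(x,X_2,\dots,X_k)-\mathbb Eh$, with expectations under $P$.

**Lemma 3.** *Let $h$ be symmetric of order $k\le m/4$, with $|h|\le\gamma/2$. For every $Q\in\mathcal Q$,*
$$\big|\mathbb E_Qh-\mathbb Eh-k\,\mathbb E_Qh^{(1)}(X_1)\big|\le\Big(\frac43+\frac1{\sqrt2}\Big)k\gamma\epsilon .$$

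*Proof.* We first compare $Q_k$ with a mixture of product laws. Let $J=\lfloor(m-k+2)/2\rfloor$. For $j\le J$, let $\nu_j$ be the conditional law of $(X_j,\dots,X_{j+k-1})$ given $X_1,\dots,X_{j-1}$. All its marginals equal $\mu_j$, so
$$\mathbb E_QD(\nu_j\|\mu_j^k)=\mathbb E_Q\big[D(\nu_j\|P^k)-kD(\mu_j\|P)\big]=\sum_{i=0}^{k-1}(d_{j+i}-d_j).$$
Telescoping gives $\sum_{j\le J}(d_{j+i}-d_j)\le i\,d_{J+k-1}$. Pinsker's inequality, Jensen's inequality and (9) now yield

$$\Big|\mathbb E_Qh-\frac1J\sum_{j\le J}\mathbb E_Q\!\int h\,d\mu_j^k\Big|\le\gamma\sqrt{\frac{k^2L}{4J(m-k+2-J)}}\le\frac{k\gamma\sqrt L}{m-k+1}\le\frac43k\gamma\epsilon. \tag{10}$$

Next we linearize under a product law. Let $d\mu=(1+\xi)\,dP$. For $0<t<1$, put
$$dP_t=(1+t\xi)\,dP,\qquad \eta_t=\frac{\xi}{1+t\xi},\qquad I_t=\int\eta_t^2\,dP_t .$$
The polynomial $\phi(t)=\int h\,dP_t^k$ satisfies $\phi'(0)=k\int h^{(1)}d\mu$ and
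$$\phi''(t)=\int h(x)\sum_{i\ne l}\eta_t(x_i)\eta_t(x_l)\,dP_t^k(x).$$
Since $\int\eta_t\,dP_t=0$, the inner sum has second moment $2k(k-1)I_t^2$. Hence $|\phi''(t)|\le k\gamma I_t/\sqrt2$. Furthermore,
$$\int_0^1(1-t)I_t\,dt=\int\big[(1+\xi)\log(1+\xi)-\xi\big]\,dP=D(\mu\|P).$$
Taylor's formula therefore gives
$$\Big|\int h\,d\mu^k-\mathbb Eh-k\int h^{(1)}d\mu\Big|\le\frac{k\gamma}{\sqrt2}D(\mu\|P).$$

Apply this with $\mu=\mu_j$, take expectations, and average over $j\le J$. We have $\mathbb E_Q\mu_j=Q_1$ and $J^{-1}\sum_{j\le J}d_j\le\epsilon$. Together with (10), this proves the lemma. ∎

Parts (a) and (b) will follow from a single maximal inequality.

**Proposition 2.** *Under Assumption A,*
$$\mathbb P\big(\exists n\ge m:\ Z_n-\mathbb EZ_n>W_n(nL/m)\big)\le e^{-L}.$$

*Proof.* Let $\kappa=\lfloor1/(4\epsilon)\rfloor\le m/4$, and define
$$Z_n'=\sum_{k\le\kappa}U_n(h_k),\quad s_n^2=nV_n^J[Z'],\quad g=\sum_{k\le\kappa}kh_k^{(1)},\quad \sigma^2=\mathbb Eg^2,\quad b=\sum_{k\le\kappa}k\gamma_k.$$
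Then $\mathbb Eg=0$ and $\operatorname{osc}(g)\le b$, so $|g|\le b$. We first show that, with probability at least $1-e^{-L}$,

$$Z_n'-\mathbb EZ_n'\le s_n\sqrt{2\epsilon}+7b\epsilon\qquad\text{for all }n\ge m. \tag{11}$$

*Step 1: the deviation.* By (8), (9) and Lemma 3, every $Q\in\mathcal Q$ satisfies

$$\mathbb E_QZ_m'-\mathbb EZ_m'\le\sigma\sqrt{2\epsilon}+\Big(\frac13+\frac43+\frac1{\sqrt2}\Big)b\epsilon\le\sigma\sqrt{2\epsilon}+2.4\,b\epsilon. \tag{12}$$

If $\sigma\le3b\sqrt\epsilon$, the right side is at most $7b\epsilon$, and Lemma 2 gives (11). In Steps 2 and 3 we therefore assume $b\sqrt\epsilon<\sigma/3$.

*Step 2: a lower bound on the jackknife variance.* Let $\widehat\sigma_n^2$ be the unbiased sample variance of $g(X_1),\dots,g(X_n)$, and put
$$C_n=\sum_ig(X_i)(Z_n'-Z'_{(i)}).$$
The differences $Z_n'-Z'_{(i)}$ sum to zero, so Cauchy–Schwarz gives $C_n\le s_n\widehat\sigma_n$. If $s_n<\sigma$, then
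$$s_n\widehat\sigma_n\le s_n\sigma+\sigma(\widehat\sigma_n-\sigma)_+\le s_n\sigma+\tfrac12(\widehat\sigma_n^2-\sigma^2)_+ .$$
Thus, whether or not $s_n<\sigma$,

$$\sigma(\sigma-s_n)\le(\sigma^2-C_n)_++\tfrac12(\widehat\sigma_n^2-\sigma^2)_+ . \tag{13}$$

Put $G_k=\sum_{i\le k}g(X_i)$. By (7), $C_n$ is the U-statistic obtained by symmetrizing
$$\sum_{k\le\kappa}h_k(X_1,\dots,X_k)\big(G_k-kg(X_{k+1})\big).$$
Its order is at most $\kappa+1\le m$, and its mean is $\sum_kk\,\mathbb E[h_k^{(1)}g]=\sigma^2$.

*Step 3: the two errors in (13).* Fix $Q\in\mathcal Q$. The kernel $(g(X_1)-g(X_2))^2/2$ of $\widehat\sigma_n^2$ lies in $[0,b^2/2]$ and has variance at most $b^2\sigma^2/2$. By (8) and (9),

$$\mathbb E_Q\widehat\sigma_m^2-\sigma^2\le b\sigma\sqrt{2\epsilon}+b^2\epsilon/3\le1.6\,b\sigma\sqrt\epsilon. \tag{14}$$

For $C_m$, we have
$$\sigma^2-\mathbb E_QC_m=\sum_{k\le\kappa}\Big\{\mathbb E[h_kG_k]-\mathbb E_Q[h_kG_k]+k\,\mathbb E_Q[h_k\,g(X_{k+1})]\Big\}.$$
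Consider a term with $\gamma_k>0$, since the others vanish. Put $t=\sqrt\epsilon/\sigma$ and $Y=-2th_kG_k/\gamma_k$. Then $bt\le1/3$ and $|Y|\le t|G_k|$. Using $e^y-1-y\le2(\cosh y-1)$, the bound (8) for $\pm g$, and $k\epsilon\le1/4$, we obtain
$$\log\mathbb Ee^Y-\mathbb EY\le2\big(\mathbb E\cosh(tG_k)-1\big)\le2\big(e^{9k\epsilon/16}-1\big)\le1.4\,k\epsilon.$$
The variational inequality and (9) then give
$$\mathbb E[h_kG_k]-\mathbb E_Q[h_kG_k]\le\frac{\gamma_k}{2t}\cdot2.4\,k\epsilon=1.2\,k\gamma_k\sigma\sqrt\epsilon.$$

For the remaining expectation, condition on $X_1,\dots,X_k$. Since $d_{k+1}\le4\epsilon/3$, the bound (8) and Jensen's inequality give
$$k\,\mathbb E_Q[h_k\,g(X_{k+1})]\le\frac{k\gamma_k}2\,\mathbb E_Q\Big|\int g\,d\mu_{k+1}\Big|\le\frac{k\gamma_k}2\Big(\sigma\sqrt{\frac{8\epsilon}3}+\frac{4b\epsilon}9\Big)\le k\gamma_k\sigma\sqrt\epsilon.$$
Summing over $k$,

$$\sigma^2-\mathbb E_QC_m\le2.2\,b\sigma\sqrt\epsilon. \tag{15}$$

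Now apply Lemma 2 to
$$Y_n^1=Z_n'-\mathbb EZ_n',\qquad Y_n^2=\frac{\sqrt{2\epsilon}}\sigma(\sigma^2-C_n),\qquad Y_n^3=\frac{\sqrt{2\epsilon}}{2\sigma}(\widehat\sigma_n^2-\sigma^2),$$
with the constants supplied by (12), (15) and (14). By (13), with probability at least $1-e^{-L}$ and for all $n\ge m$,
$$Y_n^1-s_n\sqrt{2\epsilon}\le\sum_{j=1}^3(Y_n^j)_+-\sigma\sqrt{2\epsilon}\le(2.4+3\sqrt2)\,b\epsilon\le7b\epsilon.$$
This proves (11).

*Step 4: high orders.* Put $u=n\epsilon$. Then $7b\epsilon$ is the first term of $R_n(u)$. For $k>\kappa$ we have $U_n(h_k)-\mathbb Eh_k\le\gamma_k$. The leave-one-out values involve only $h_1,\dots,h_{n-1}$, so Lemma 1 gives
$$s_n\sqrt{2\epsilon}\le\sqrt{2uV_n^J}+\sum_{\kappa<k<n}\gamma_k\sqrt{\frac{ku}{2(n-k)}}.$$
Note that $2(n-k)\ge n-k+1$ for $k<n$, and that $ku/(n-k+1)>1/4$ for $k>\kappa$. Each $k>\kappa$ therefore contributes at most $3\gamma_k\sqrt{ku/(n-k+1)}$ in total. This is covered by the second term of $R_n(u)$. ∎

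**Part (a).** Apply Proposition 2 to $\pm Z$ with $m=n$ and $L=\log(1/\delta)$. We may set $h_k=0$ for $k>n$.

**Part (b).** The function $R_n$ is nondecreasing in $u$. Indeed, the coefficient of $\gamma_k$ increases within each sum, is at most $7/4$ in the first, and exceeds 2 in the second.

For each $j\ge1$, put $q=\lceil\ell_j\rceil$ and $L=\ell_j+\log q$. Apply Proposition 2 to $\pm Z$ at $m=\lceil2^j(1+i/q)\rceil$ for $0\le i<q$. The total failure probability is at most $2\sum_je^{-\ell_j}\le2\delta$.

Every integer $n\in[2^j,2^{j+1})$ satisfies $m\le n\le(1+1/q)m$ for one of these $m$. Since $\ell_j\ge1+\log2$, we have $q\le1.6\,\ell_j$. Consequently,
$$nL/m\le\ell_j+\log q+1+1/e\le u_n .$$

**Part (c).** Let $n\ge4$, and take $\kappa,g,\sigma,b$ as above with $m=n$ and $L=1$. We use two standard facts about the Hoeffding decomposition [8], [13].

- If the degree-$r$ part of $h_k$ has variance $w_r$, then that of $U_N(h_k)$ has variance $w_r\binom kr/\binom Nr\le w_r(k/N)^r$.
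- If a symmetric statistic of $n-1$ observations has degree-$r$ variances $v_r$, then $\mathbb EV_n^J=\frac{n-1}n\sum_rrv_r$.

Here $\sum_rw_r\le\gamma_k^2/4$, and $ry^r\le2y^2$ for $r\ge2$ and $0\le y\le1/3$. So for $k\le\kappa$, the part of $U_n(h_k)$ of degree at least two has both variance and expected jackknife variance at most $(k\gamma_k/n)^2$.

Let $\bar g_n=n^{-1}\sum_ig(X_i)$. Treating $k>\kappa$ as in Step 4, we obtain
$$\|Z_n-\mathbb EZ_n-\bar g_n\|_{L^2}\le R_n(1),\qquad \big\|\sqrt{V_n^J}-\widehat\sigma_n/\sqrt n\big\|_{L^2}\le R_n(1).$$
The second bound and the hypothesis give $R_n(1)=o(\sigma/\sqrt n)$. Hence $|g|\le b\le nR_n(1)=o(\sigma\sqrt n)$.

Lindeberg's theorem now gives $\sqrt n\,\bar g_n/\sigma\to N(0,1)$. Since $\operatorname{Var}(g^2)/n\le b^2\sigma^2/n=o(\sigma^4)$, we also have $\widehat\sigma_n/\sigma\to1$ in probability. Slutsky's lemma gives the limit law. For the last assertion, (4) shows that $\gamma_k=o(k^{-3/2})$ implies $R_n(1)=o(n^{-1/2})$. ∎

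### 4.2 Proofs of Remark 1 and Theorem 2

Put $t=n/(4u)\ge4$. For (5), first note that $\sum_{2\le k\le t}k/(k-1)^2\le\log t+2.3$. For $k>t$, we have $(k-1)^{-2}\le\frac{25}{16}k^{-2}$ and $k-\frac12\ge0.9t$. By convexity of the integrand,
$$\sum_{t<k\le n}\frac{k^{-3/2}}{\sqrt{n+1-k}}\le\int_{0.9t}^{n+1}\frac{y^{-3/2}\,dy}{\sqrt{n+1-y}}\le\frac2{\sqrt{0.9\,nt}}.$$
The second term of $R_n(u)$ is thus at most $27\beta u/n$. Since $7(2.3-\log4)+27\le35$, the bound (5) follows.

For $\gamma_k=k^{-1-\alpha}$, split the second sum at $n/2$. It is
$$O\big(\sqrt{u/n}\;t^{1/2-\alpha}+\sqrt u\,n^{-\alpha}\big)=O(t^{-\alpha}).$$
The first term is $\frac7{4t}\sum_{k\le t}k^{-\alpha}=\Omega(t^{-\alpha})$, and it has the orders stated in Remark 1.

For Theorem 2, define the statistics by (6) with $h_k(x)=\gamma_k\max_ix_i$. Under the Bernoulli$(p)$ law,
$$\mathbb EZ_n=\sum_{k\le n}\gamma_k\big(1-(1-p)^k\big).$$
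Whenever $(1-p)^n>2\delta$, the interval at the all-zero sample must contain this value. This includes $p=0$, so its length is at least $\sum_k\gamma_k(1-(2\delta)^{k/n})$. Finally, $\log(1/(2\delta))\ge0.3u$, and $1-e^{-0.3y}\ge y/4$ for $0\le y\le1/4$. ∎

### 4.3 Proof of Corollary 1

It suffices to show that $0\le h_k\le\beta/(k-1)^2$ for $k\ge2$. Indeed, $\mathbb EZ_n\to\theta$ by the law of large numbers (uniform over $\mathcal W$ in Example 3) and bounded convergence. It then follows that
$$0\le\theta-\mathbb EZ_n=\sum_{k>n}\mathbb Eh_k\le\frac\beta{n-1}.$$

*Entropy.* The empirical distribution $\widehat p$ of $k$ points is the mean of its leave-one-out versions $\widehat p_{(i)}$. Hence $h_k=k^{-1}\sum_iD(\widehat p_{(i)}\|\widehat p)\ge0$. Since relative entropy is at most the $\chi^2$ divergence,
$$h_k\le\frac1k\sum_i\frac{1/\widehat p(x_i)-1}{(k-1)^2}\le\frac{K-1}{(k-1)^2}.$$

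*Fitted models.* This is an average-stability calculation of the kind in [9], [12]. Let $F(w)$ be the total loss on $k$ points, with minimizer $\widehat w$, and let $F_{(i)}$ omit point $i$. Then
$$h_k=\frac1{k(k-1)}\sum_i\Big(F_{(i)}(\widehat w)-\min_{\mathcal W}F_{(i)}\Big)\ge0.$$
Let $\Pi$ be the orthogonal projection onto the column space of the design matrix. For $w\in\mathcal W$, put $v=(\langle w-\widehat w,A_j\rangle)_{j\le k}$. Strong convexity gives $F(w)-F(\widehat w)\ge\lambda\|v\|^2/2$, and $v=\Pi v$ gives $|v_i|\le\sqrt{\Pi_{ii}}\,\|v\|$. Thus
$$F_{(i)}(\widehat w)-F_{(i)}(w)\le G\sqrt{\Pi_{ii}}\,\|v\|-\frac\lambda2\|v\|^2\le\frac{G^2\Pi_{ii}}{2\lambda}.$$
Sum over $i$ and use $\operatorname{tr}\Pi\le d$. ∎

### 4.4 Proof of Proposition 1

Since $f_1(y)=f_n(y,\dots,y)$, we may take $\gamma_1=a_1$. Let $\Delta_k$ be the supremum of the absolute mixed second differences of $f_k$. Duplicating one of the two arguments being varied at most doubles the bound on such a difference. So, for $k\ge3$,
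$$\Delta_{k-1}\le\frac{(k-3)+4}{k-1}\Delta_k.$$
It follows that $\Delta_k\le\frac{n(n+1)}{k(k+1)}\Delta_n\le a_2/k^2$ for $2\le k\le n$.

Let $x^{i\leftarrow j}$ denote $x$ with $x_i$ replaced by $x_j$. Then
$$h_k(x)=\frac1{k(k-1)}\sum_{i<j}\big[2f_k(x)-f_k(x^{i\leftarrow j})-f_k(x^{j\leftarrow i})\big].$$
By symmetry, each bracket is a mixed second difference. Hence $|h_k|\le\Delta_k/2$. ∎

### 4.5 Proof of Corollary 2

The operators $\mathcal B_k$ are Bernstein operators, and the argument is in the spirit of inverse theorems for them [1]; see [11] for their role in bias correction. Telescoping gives
$$\mathcal B_sT=\mathcal B_s\mathcal B_{s/2}\cdots\mathcal B_1T+\sum_{k=2,4,\dots,s}\mathcal B_s\mathcal B_{s/2}\cdots\mathcal B_k\,(T-\mathcal B_{k/2}T).$$

Evaluate a term at the empirical distribution of $x_1,\dots,x_{n-1}$. It has the form $\mathbb E\Psi(x_{I_1},\dots,x_{I_k})$ with $\operatorname{osc}(\Psi)\le\gamma_k$. The indices arise by repeated resampling, so their law is independent of $x$ and invariant under relabeling of $\{1,\dots,n-1\}$.

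Enlarge $\{I_1,\dots,I_k\}$ uniformly at random to a $k$-set $S$. By invariance, $S$ is uniform, and $\mathbb E[\Psi\mid S]=h_k(x_S)$ for a single symmetric kernel with $\operatorname{osc}(h_k)\le\gamma_k$.

Set the other kernels to zero and define statistics by (6). They satisfy Assumption A, their leave-one-out values are the given $Z_{(i)}$, and $Z_n=\bar Z$. Moreover,
$$|\mathbb E\bar Z-T(P)|=|\mathcal B_{n-1}\mathcal B_sT(P)-T(P)|\le\beta_s+\beta_{n-1}.$$
The claim follows from Theorem 1(a). ∎

## 5 Numerical comparison

Table 1 compares three finite-sample 95% intervals for the expected plug-in entropy, with $K=4$ and an observed value $V_n^J=1/(4n)$. The entries are evaluations of the formulas; no simulations were run.

| $n$ | Hoeffding interval in [14] | Corollary 2 of [14] | Theorem 1(a) with (5) |
|---|---|---|---|
| $10^4$ | 0.25 | 0.82 | 0.11 |
| $10^5$ | 0.099 | 0.18 | 0.016 |
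| $10^6$ | 0.038 | 0.038 | 0.0027 |

**Table 1.** Interval radii, to two significant figures.

## 6 Conclusion

A bound on the jackknife bias is enough to make the jackknife variance usable in a finite-sample Bernstein race. The resulting intervals have the optimal leading constant and need no horizon. Their remainder has optimal order for every polynomial bias rate faster than $n^{-1/2}$.

Two limitations remain. Assumption A is a supremum over samples, so unbounded statistics are not covered, and the numerical constants in $R_n$ have not been optimized.
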